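# The Size of All-Distances Sketches that Support Unions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An *all-distances sketch* summarizes every neighborhood of a location, and the sketches of several locations can be combined to estimate the weight of a union of neighborhoods. The all-distances bottom-$k$ sketch of Cohen and Kaplan does this with $O(k\log n)$ expected entries on $n$ unit-weight items. Taking $k$ of order $\epsilon^{-2}\log(1/\delta)$ gives relative error $\epsilon$ with failure probability $\delta$.

We determine how much smaller a sketch for this task can be. We allow any sketch that is computed from the distances of one location and from shared randomness. Distances are integers up to $U$, and we assume $\epsilon\le 1/200$, $\delta\le 1/3$, $n\ge k^3$ and $U\ge (k\log n)^2$, where $k=\lceil\epsilon^{-2}\log(1/\delta)\rceil$.

If unions of $k$ neighborhoods must be supported, and in particular if the sketches are mergeable, the optimal size is $\Theta(k\log n\log U)$ bits. All-distances bottom-$k$ sketches are therefore optimal up to a constant factor when $\log U=\Omega(\log n)$. Smaller unions permit smaller sketches. For $\delta=1/3$ and unions of at most $t$ neighborhoods, $2\le t\le k$, the optimal size is
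$$\Theta\big((\epsilon^{-2}\log t+\epsilon^{-1}\sqrt t\,\log U)\log n\big).$$

We also show that counting the union of at least $k$ distributed streams over a sliding window of length $N\ge k^8$ requires $\Omega(k\log^2N)$ bits at some party. This matches the algorithm of Gibbons and Tirthapura.

**Categories and Subject Descriptors:** E.2 Data Storage Representations; F.2 Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Theory

**Keywords:** all-distances sketches, mergeable summaries, lower bounds, sliding windows

## 1. INTRODUCTION

When items lie in a network or arrive over time, an aggregate is often taken over the items within some radius of a location, and the radius is known only at query time. *All-distances sketches* address this by storing a sample whose density falls off with distance. Cohen [2] introduced the $k$-mins version. Cohen and Kaplan [5] developed the bottom-$k$ version and proved that it has $O(k\log n)$ entries in expectation when weights are uniform. Every entry records an item and its distance.

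Because all locations use the same random ranks, their sketches can be merged. One can therefore estimate the weight of a union of neighborhoods without counting shared items twice. Unions of two neighborhoods give the resemblance of two locations. Larger unions give the influence of a set of nodes [4, 8]. When distance is elapsed time, they give aggregates of distributed streams over a sliding window, which Gibbons and Tirthapura [10] compute with $O(\epsilon^{-2}\log(1/\delta)\log^2N)$ bits per party for windows of length $N$.

Recording all these distances appears wasteful. The size of a neighborhood grows by a factor of $1+\epsilon$ only $O(\epsilon^{-1}\log n)$ times, yet the sketch holds about $\epsilon^{-2}\log n$ distances. For a single stream, most of them are indeed unnecessary. Braverman, Grigorescu, Lang, Woodruff and Zhou [1] count distinct elements in a sliding window using
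$$O(\epsilon^{-2}\log N\log(1/\epsilon)\log\log N+\epsilon^{-1}\log^2N)$$
bits and only $O(\epsilon^{-1}\log N)$ full timestamps. Moreover, for plain sets, mergeable sketches [17] attain the $\epsilon^{-2}$ dependence that is needed even for one stream [14]. It is natural to hope for a mergeable all-distances sketch with about $\epsilon^{-1}\log n$ distances.

The lower bounds we know of do not exclude this. The strongest is the single-stream bound $\Omega(\epsilon^{-2}\log N+\epsilon^{-1}\log^2N)$ of [1], whose second term goes back to Datar, Gionis, Indyk and Motwani [7]. Cohen [3] bounds from below the variance of estimators applied to the standard sketches, which leaves other sketches open.

### Our contributions

We show that the distances are necessary, and that the number needed grows with the square root of the number of locations in a query. Throughout, $t$ bounds this number of locations, distances are integers up to $U$, logarithms are base 2, and
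$$k=\lceil\epsilon^{-2}\log(1/\delta)\rceil,\qquad \tau=\min\{t,k\}.$$
The lower bounds assume
$$\epsilon\le 1/200,\qquad \delta\le 1/3,\qquad n\ge k^3,\qquad U\ge (k\log n)^2. \tag{1}$$

**Theorem 1.1.** *Assume (1), and let the ground set consist of $n$ unit-weight items. Consider sketches, each computed from the distances of one location and shared randomness, that estimate the size of any given union of at most $t$ neighborhoods with relative error $\epsilon$ and failure probability $\delta$.*

1. *If $t\ge k$, the optimal size is $\Theta(k\log n\log U)$ bits. The same holds for mergeable sketches.*
2. *If $\delta=1/3$ and $t\ge2$, the optimal size is $\Theta\big((\epsilon^{-2}\log\tau+\epsilon^{-1}\sqrt\tau\log U)\log n\big)$ bits.*

*The upper bounds hold for arbitrary weights that are at least 1 and sum to at most $n$.*

An entry of an all-distances bottom-$k$ sketch takes $O(\log n+\log U)$ bits. By Part 1, when $\log U=\Omega(\log n)$, no mergeable sketch is shorter by more than a constant factor, whether or not it is based on sampling. Part 2 gives the saving that is possible when queries are small.

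In Section 3 we prove the lower bound that involves $\log U$. The hard locations agree up to some distance, and then each acquires a different block of items. A block is only about an $\epsilon/\sqrt t$ fraction of its neighborhood, so its own location could afford to misplace it. The combined uncertainty of $t$ misplaced blocks, however, exceeds the permitted error. A location cannot tell where the others will depart from it, so it must record the distances of many blocks. In Section 4 we prove the term $\epsilon^{-2}\log\tau\log n$, which is the cost of recognizing overlaps. Section 5 gives matching representations, and Section 6 treats sliding windows.

Several of our tools come from earlier work. Conditioning on a common prefix is the standard approach to greater-than and augmented indexing problems [16], and geometrically growing blocks appear in [1, 7]. The difficulty of estimating a sum of $t$ distributed bits to within $\sqrt t$ was used by Woodruff and Zhang [18] and by Huang and Yi [13]. The latter obtain $\sqrt t/\epsilon$ as the *total* communication for range counting on a line with disjoint data. Here, overlap forces that cost at each location, for each scale of weight and each bit of distance. Our upper bound combines rounded ranks [9], pointers to stored distances [1], and a telescoping estimator of the kind used in [11, 19].

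The lower bounds do not cover a preprocessor that examines all locations together before writing their sketches. We also do not determine the optimal size for small $\delta$ when $t<k$.

## 2. PRELIMINARIES

Write $[m]=\{1,\dots,m\}$. Fix a ground set $I$ with weights $w(i)\ge1$ and total weight $w(I)\le n$. The *profile* of a location is the function $f:I\to[U]\cup\{\infty\}$ that gives its distance to each item. Its neighborhood of radius $d$ is $\Gamma(f,d)=\{i: f(i)\le d\}$.

A *query* consists of profiles $f_1,\dots,f_p$ and a radius $d\in[U]$. Its answer is $w(V)$, where $V=\bigcup_j\Gamma(f_j,d)$.

**Definition 2.1.** *A $(t,\epsilon,\delta)$-scheme consists of a shared random string $R$, maps $\sigma_1,\dots,\sigma_t$ that produce binary strings, and an estimator. For every query with $p\le t$, the estimator receives $R$, $d$ and the sketches $\sigma_j(f_j,R)$. With probability at least $1-\delta$ it returns a value within $\epsilon w(V)$ of $w(V)$. The* size *of the scheme is the maximum over $j$ and $f$ of the expected length of $\sigma_j(f,R)$.*

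Allowing different maps and expected length only strengthens the lower bounds. Private coins can be included in $R$. A *mergeable* sketch is one for which the sketches of any number of profiles can be combined into a summary of their pointwise minimum that has this accuracy. Since $\Gamma(\min_jf_j,d)=V$, it gives a scheme for every $t$.

A query is *aligned* if every item that lies in two of its neighborhoods has the same distance in both profiles. Our lower bounds require correctness only on aligned queries.

**Profiles and graphs.** Arbitrary profiles arise in undirected graphs after a shift. Join each location to each item $i$ by an edge of length $U+f(i)$, or of length $3U$ if $f(i)=\infty$. A path of three or more edges is longer than $3U$, so every edge is a shortest path. The items within distance $U+d$ of the location form $\Gamma(f,d)$.

**Amplification.** For odd $r$ and $\delta\le1/3$, the median of $r$ independent copies fails with probability at most $(4\delta(1-\delta))^{r/2}\le\delta^{r/20}$. We may therefore replace $\delta$ by any fixed power of $\delta$ at the cost of a constant factor in size.

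**Forks.** We use basic properties of the entropy $H$, including Fano's inequality [6], and write $H_2$ for the binary entropy function. Let $A$ be uniform on a finite set and let $X=(X_1,\dots,X_M)$ be uniform on $\Sigma^M$ for a finite alphabet $\Sigma$. Take $A$, $X$ and $R$ to be independent. Suppose that each pair $(A,X)$ describes a profile $f(A,X)$.

**Definition 2.2.** *A* fork *of $p$ locations at position $m$ is generated as follows. Draw $A$ and the prefix $X_{<m}$ once. Independently for each $j\in[p]$, extend the prefix uniformly at random to a string $X^j\in\Sigma^M$. Location $j$ receives the profile $f(A^j,X^j)$, where $A^j$ is the image of $A$ under a fixed permutation of its range.*

In a fork we write $x_j=X^j_m$, we let $S_j$ be the sketch of location $j$, and we put
$$C=(A,X_{<m},R),\qquad T=(C,S_1,\dots,S_p).$$
Given $C$, the pairs $(x_j,S_j)$ are independent and each $x_j$ is uniform. It follows that the $x_j$ are independent given $T$, and that the distribution of $x_j$ given $T$ is its distribution given $(C,S_j)$.

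**Lemma 2.3.** *Suppose a scheme has size $s$ with $2s+1\le (M\log|\Sigma|)/10$, and let $p\le t$. There is a position $m$ such that every fork of $p$ locations at $m$ satisfies*
$$\frac1p\sum_{j=1}^pH(x_j\mid T)\ge0.9\log|\Sigma|.$$

PROOF. Fix $j$ and let $S=\sigma_j(f(A,X),R)$. Strings of length $y$ have a prefix-free encoding of length $2y+1$, so $H(S)\le2s+1$. By the chain rule,
$$\sum_{m=1}^MH(X_m\mid S,A,X_{<m},R)=H(X\mid S,A,R)\ge M\log|\Sigma|-H(S)\ge0.9M\log|\Sigma|.$$
In a fork at $m$, the triple $(A^j,X^j,R)$ is distributed as $(A,X,R)$, and $A^j$ and $A$ determine each other. The $m$th term on the left therefore equals $H(x_j\mid C,S_j)=H(x_j\mid T)$, whichever permutations are used. Average over $j$ and choose the best $m$. □

## 3. THE COST OF DISTANCES

We first show that a sum of uncertain bits cannot be predicted well.

**Lemma 3.1.** *Let $x_1,\dots,x_p$ be bits that are independent given $T$, with $\frac1p\sum_jH(x_j\mid T)\ge0.9$. Let $Z$ be the number of zeros among them. For every integer $1\le\lambda\le\lceil p/4\rceil$ and every function $\hat Z$ of $T$,*
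$$\Pr\big[\,|\hat Z-Z|>\sqrt{\lambda p}/12\,\big]\ge32^{-\lambda}.$$

PROOF. Let $\eta_j\le1/2$ be the probability, given $T$, of the less likely value of $x_j$. Concavity gives $H_2(\frac1p\sum_j\mathrm E\eta_j)\ge0.9$. Since $H_2(1/4)<0.9$, we have $\sum_j\mathrm E\eta_j\ge p/4$.

Given $T$, generate the bits independently in two steps. With probability $2\eta_j$, declare $x_j$ *free* and set it by a fair coin. Otherwise give it its more likely value. The number $F$ of free bits satisfies $F\le p$ and $\mathrm EF\ge p/2$. Hence $\Pr[F\ge p/4]\ge1/3$.

Condition on $T$ and on a set of at least $p/4$ free bits. Then $Z=z+\frac12\sum\xi_j$, where $z$ is fixed and the sum is over $F$ independent random signs. As $F\ge\lambda$, we can split the signs into $\lambda$ groups, each of size at least $\lfloor F/\lambda\rfloor\ge p/(8\lambda)$.

The sum $Y$ of $g$ signs has $\mathrm EY^2=g$ and $\mathrm EY^4\le3g^2$. The Paley–Zygmund inequality gives $\Pr[Y^2>g/4]\ge3/16$, and by symmetry $\Pr[Y>\sqrt g/2]\ge3/32$. With probability at least $(3/32)^\lambda$ this happens in every group, and then
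$$Z-z>\frac\lambda4\sqrt{\frac p{8\lambda}}>\frac{\sqrt{\lambda p}}{12}.$$
The same holds for $z-Z$. The estimate $\hat Z$ is fixed and lies on one side of $z$, so one of these two events forces the stated error. The overall probability is at least $\frac13(3/32)^\lambda\ge32^{-\lambda}$. □

**Theorem 3.2.** *Assume (1) and $t\ge\log(1/\delta)$. Every $(t,\epsilon,\delta)$-scheme for $n$ unit-weight items has size $\Omega(\sqrt{k\tau}\,\log n\log U)$, even if it is correct only on aligned queries.*

PROOF. Set
$$\lambda=\Big\lceil\frac{\log(1/\delta)}4\Big\rceil,\qquad p=\min\Big\{t,\Big\lfloor\frac{\lambda}{(24\epsilon)^2}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac{\sqrt{\lambda p}}{48\epsilon}\Big\rfloor .$$
Then $\lambda\le\lceil p/4\rceil$, both $p$ and $B$ are at most $k$, and $B=\Theta(\sqrt{k\tau})$. Each of $2\epsilon B$ and $\epsilon p$ is at most $\sqrt{\lambda p}/24$, so
$$\epsilon(2B+p)\le\sqrt{\lambda p}/12. \tag{2}$$
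Amplify the scheme to failure probability $\delta^6$, and let $s$ be its new size. Since $\lambda\le\log(1/\delta)$, we have $\delta^6<32^{-\lambda}$. Put $L=\lfloor(\log n)/3\rfloor$ and $b=\lfloor(\log U)/2\rfloor$.

*The profiles.* Form $BL$ disjoint groups of items. Group $g\in[BL]$ has *scale* $\ell=\lfloor(g-1)/B\rfloor$. It consists of $p$ disjoint blocks of $2^\ell$ items each, indexed by $\mathbb Z_p$. Fewer than $pB2^L\le k^2n^{1/3}\le n$ items are used.

Let $A=(a_1,\dots,a_{BL})\in\mathbb Z_p^{BL}$. Let $X$ be a string of $M=BLb$ bits, read as $b$-bit numbers $v_1,\dots,v_{BL}$ with the most significant bit first. For every $g$, the profile $f(A,X)$ places block $a_g$ of group $g$ at distance
$$(g-1)2^b+v_g+1.$$
All other items are at infinite distance. The largest finite distance is at most $BL2^b\le k\log n\cdot\sqrt U\le U$.

*The query.* Suppose that $2s+1\le M/10$, and take the position $m$ given by Lemma 2.3. It is a bit of some $v_g$. Let $\ell$ be the scale of group $g$. Fork at $m$, obtaining $A^j$ from $A$ by adding $j$ to $a_g$ modulo $p$.

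Let $v^*$ be the $b$-bit number that begins with the common bits of $v_g$, has 0 in the position corresponding to $m$, and has 1 in all later positions. Query the radius $d=(g-1)2^b+v^*+1$, which is a function of $C$.

In each group before $g$, all $p$ neighborhoods contain the same block. These blocks have a fixed total size $w_0<2B2^\ell$. No neighborhood meets a group after $g$. In group $g$ the locations have $p$ different blocks, and the block of location $j$ is within the radius exactly when $x_j=0$. So the query is aligned, and
$$|V|=w_0+2^\ell Z\le(2B+p)2^\ell,\qquad\text{where } Z=|\{j:x_j=0\}|.$$

Subtract $w_0$ from the estimate and divide by $2^\ell$. The result $\hat Z$ is a function of $T$. By (2), whenever the scheme succeeds we have $|\hat Z-Z|\le\sqrt{\lambda p}/12$. Lemma 3.1 shows that the scheme fails with probability at least $32^{-\lambda}$, a contradiction. Thus $s=\Omega(BLb)$. □

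**Weighted items.** The proof is unchanged if each block is replaced by one item of weight $2^\ell$. The instance then has at most $k^2L$ items, and the ratio of its extreme weights is $2^{L-1}$. A dependence on the logarithm of this ratio, which appears in the bounds of [5], is therefore unavoidable for any sketch.

## 4. THE COST OF OVERLAPS

In Section 3 the estimator knew that the new blocks were disjoint and had to find their distances. We now fix the distances and make it count coincidences between blocks.

A sketch may describe several of its blocks jointly, so the blocks of one location need not be independent given the sketch. The next lemma avoids this difficulty by decomposing the count across locations, in the manner of Hoeffding [12].

**Lemma 4.1.** *Let $p\ge2$, and let $(x_1,S_1),\dots,(x_p,S_p)$ be independent pairs with each $x_j=(x_{j1},\dots,x_{jc})$ uniform on $[p]^c$. Let*
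$$Z=\sum_{a=1}^c\big|\{x_{1a},\dots,x_{pa}\}\big|,$$
*and let $\eta_{ja}$ be the smallest probability of error in guessing $x_{ja}$ from $S_j$. Then, with $S=(S_1,\dots,S_p)$,*
$$\mathrm E\,\mathrm{Var}(Z\mid S)\ge\frac1{30}\sum_{j,a}\eta_{ja}.$$

PROOF. Put $\phi_{jay}=\mathbf 1[x_{ja}=y]-1/p$. Then
$$Z=\sum_{a\in[c]}\sum_{y\in[p]}\Big(1-\prod_{j=1}^p\big(1-1/p-\phi_{jay}\big)\Big).$$
Expanding the products gives $Z=\mathrm EZ+\sum_{J}Z_J$, where $J$ ranges over nonempty subsets of $[p]$ and
$$Z_J=(-1)^{|J|+1}(1-1/p)^{p-|J|}\sum_{a,y}\prod_{j\in J}\phi_{jay}.$$

By independence, $\mathrm E[Z_J\mid S]$ is obtained by replacing each $\phi_{jay}$ with $\mathrm E[\phi_{jay}\mid S_j]$. So $\Delta_J=Z_J-\mathrm E[Z_J\mid S]$ depends only on the pairs indexed by $J$, and averaging it over any one of those pairs gives zero. The $\Delta_J$ are therefore orthogonal, and
$$\mathrm E\,\mathrm{Var}(Z\mid S)=\sum_J\mathrm E\Delta_J^2\ge\sum_{|J|=2}\mathrm E\Delta_J^2. \tag{3}$$

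Fix $J=\{i,j\}$ and let $\alpha=(1-1/p)^{p-2}\ge1/e$. Write
$$\pi_{ay}=\Pr[x_{ia}=y\mid S_i],\qquad \theta_{ay}=\mathbf 1[x_{ia}=y]-\pi_{ay},$$
and note that $\sum_y\theta_{ay}=0$. Revealing $x_j$ can only reduce the mean squared error of predicting $Z_J$. Hence
$$\mathrm E\Delta_J^2\ge\mathrm E\big(Z_J-\mathrm E[Z_J\mid S,x_j]\big)^2=\alpha^2\,\mathrm E\Big(\sum_{a,y}\theta_{ay}\phi_{jay}\Big)^2=\alpha^2\,\mathrm E\Big(\sum_a\theta_{a,x_{ja}}\Big)^2.$$
Given $(x_i,S_i)$, the terms of the last sum are independent and have mean zero. The $a$th has second moment $\frac1p\sum_y\theta_{ay}^2$. Furthermore,
$$\mathrm E\sum_y\theta_{ay}^2=\mathrm E\Big(1-\sum_y\pi_{ay}^2\Big)\ge\mathrm E\big(1-\max_y\pi_{ay}\big)=\eta_{ia}.$$
Thus $\mathrm E\Delta_{\{i,j\}}^2\ge(\alpha^2/p)\sum_a\eta_{ia}$. Summing over ordered pairs and halving shows that (3) is at least
$$\frac{\alpha^2(p-1)}{2p}\sum_{i,a}\eta_{ia}\ge\frac1{4e^2}\sum_{i,a}\eta_{ia}.$$
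The lemma follows because $4e^2<30$. □

**Theorem 4.2.** *Assume (1) with $\delta=1/3$, and let $t\ge2$. Every $(t,\epsilon,1/3)$-scheme for $n$ unit-weight items has size $\Omega(\epsilon^{-2}\log\tau\log n)$, even if it is correct only on aligned queries.*

PROOF. Amplify the scheme to failure probability $10^{-7}$, and let $s$ be its new size. Set
$$K_0=\lfloor(100\epsilon)^{-2}\rfloor\ge4,\qquad p=\min\{t,K_0\},\qquad c=\lfloor K_0/p\rfloor,\qquad K=pc.$$
Then $K_0/2\le K\le K_0$ and $\log p=\Theta(\log\tau)$. Again let $L=\lfloor(\log n)/3\rfloor$.

*The profiles.* Form $M=pL$ disjoint layers of items. Layer $m$ has scale $\ell=\lfloor(m-1)/p\rfloor$ and consists of $c$ cells. Each cell consists of $p$ blocks of $2^\ell$ items. Fewer than $pK2^L\le n$ items are used, and $M\le U$.

Let $\Sigma=[p]^c$ and let $A$ be constant. The symbol $X_m$ selects one block in each cell of layer $m$, and the profile places those blocks at distance $m$. All other items are at infinite distance.

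*The query.* Suppose that $2s+1\le(M\log|\Sigma|)/10$. Fork at the position $m$ given by Lemma 2.3, let $\ell$ be the scale of layer $m$, and query the radius $m$. The query is aligned. The earlier layers are common to all locations and contribute a fixed size $w_0<2K2^\ell$. So
$$|V|=w_0+2^\ell Z\le3K2^\ell,$$
with $Z$ as in Lemma 4.1. Since $3\epsilon K\le0.03\sqrt K$, the scheme yields a function $\hat Z$ of $T$ with
$$\Pr\big[\,|\hat Z-Z|>0.03\sqrt K\,\big]\le10^{-7}. \tag{4}$$

*The conditional variance.* Let $\bar\eta_{ja}$ be the smallest probability of error in guessing $x_{ja}$ from $(C,S_j)$, and let $\bar\eta$ be the average of these $K$ numbers. Fano's inequality and $\log p\ge1$ give
$$H(x_{ja}\mid T)\le\big(H_2(\bar\eta_{ja})+\bar\eta_{ja}\big)\log p .$$
By Lemma 2.3 and subadditivity, the left side averages at least $0.9\log p$. Concavity then gives $H_2(\bar\eta)+\bar\eta\ge0.9$. On $[0,1/6]$ the function $H_2(y)+y$ is below $0.82$, so $\bar\eta>1/6$. Applying Lemma 4.1 conditionally on $C$ and averaging, we obtain
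$$\mathrm E\,\mathrm{Var}(Z\mid T)\ge K/180. \tag{5}$$

*The contradiction.* The count $Z$ is a function of $K$ independent choices, and changing one choice changes $Z$ by at most 1. The bounded differences inequality [15] gives $\Pr[|Z-\mathrm EZ|\ge y]\le2e^{-2y^2/K}$. Therefore
$$\mathrm E(Z-\mathrm EZ)^4\le\int_0^\infty8y^3e^{-2y^2/K}\,dy=K^2.$$

Let $Z'$ be a conditionally independent copy of $Z$ given $T$. Then $\mathrm E(Z-Z')^4\le16K^2$. Since (4) also holds for $Z'$, we have $|Z-Z'|\le0.06\sqrt K$ except with probability $2\cdot10^{-7}$. By Cauchy–Schwarz,
$$2\,\mathrm E\,\mathrm{Var}(Z\mid T)=\mathrm E(Z-Z')^2\le0.0036K+\sqrt{2\cdot10^{-7}\cdot16K^2}<0.006K.$$
This contradicts (5). Thus $s=\Omega(M\log|\Sigma|)=\Omega(KL\log p)$. □

## 5. REPRESENTATIONS OF OPTIMAL SIZE

We now match the lower bounds. In this section the weights are arbitrary subject to $w(i)\ge1$ and $w(I)\le n$. All locations use the same map, and the size bounds hold in the worst case. Each location in a query may have its own radius $d_j$, so that $V=\bigcup_j\Gamma(f_j,d_j)$.

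### 5.1 Unions of any number of neighborhoods

The first construction is the standard one with rounded ranks [2, 3, 9]. We give the details because Section 5.2 builds on them.

A *rank assignment* $r$ gives each item $i$ an independent exponential rank with parameter $w(i)$. For a profile $f$ and a scale $\ell\in\{0,\dots,\lceil\log n\rceil\}$, define the *hitting distance*
$$D_\ell(f,r)=\min\{f(i):r(i)\le2^{-\ell}\},$$
where the minimum of an empty set is $\infty$. Let $y_\ell(r)$ be 1 if $D_\ell(f_j,r)\le d_j$ for some $j$, and 0 otherwise. This bit indicates whether $V$ contains an item of rank at most $2^{-\ell}$. Its expectation is
$$\mu_\ell=1-\exp(-2^{-\ell}w(V)).$$

Let $\kappa=\lceil C_0\epsilon^{-2}\rceil$ for a sufficiently large absolute constant $C_0$.

**Lemma 5.1.** *Suppose the sketches provide, for each scale, an estimate $\hat\mu_\ell$ that satisfies $\mathrm E(\hat\mu_\ell-\mu_\ell)^2\le6/\kappa$ and is zero when $V$ is empty. With $O(\log n\log U)$ more bits per sketch, $w(V)$ can be estimated with relative error $\epsilon$ and failure probability $1/3$.*

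PROOF. Store all hitting distances for one more independent assignment $r_0$. Choose the largest $\ell$ with $y_\ell(r_0)=1$, or $\ell=0$ if there is none. Return $-2^\ell\ln(1-\hat\mu_\ell)$, or an arbitrary value if $\hat\mu_\ell\ge1$. This is exact for empty $V$, so assume $w(V)\ge1$.

Let $\rho$ be the minimum of $r_0$ on $V$. Then $\rho\,w(V)$ is exponential with parameter 1, and it lies in $[1/20,3]$ with probability at least $0.9$. We claim that in this event $x=2^{-\ell}w(V)$ lies in $[1/20,6]$. For the lower bound, either $\rho\le2^{-\ell}$, or $\ell=0$ and $x\ge1$. For the upper bound, either $\rho>2^{-\ell-1}$, or $\ell$ is the top scale and $x\le1$.

Condition on such an $r_0$. By Chebyshev's inequality and the choice of $C_0$, with probability at least $0.8$ we have $|\hat\mu_\ell-\mu_\ell|\le\epsilon e^{-6}/40$. The ratio $(1-\hat\mu_\ell)/e^{-x}$ is then within $\epsilon/40$ of 1. So $-\ln(1-\hat\mu_\ell)$ is within $\epsilon/20\le\epsilon x$ of $x$. □

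Now store all hitting distances for $\kappa$ independent assignments, and let $\hat\mu_\ell$ be the average of their bits $y_\ell$. Lemma 5.1 applies. The median of $O(\log(1/\delta))$ copies gives a scheme of size $O(k\log n\log U)$ for every $t$, and its sketches merge by coordinatewise minimum. Together with Theorem 3.2, this proves Part 1 of Theorem 1.1.

### 5.2 Unions of few neighborhoods

For small $t$, we keep exact hitting distances for a few *reference* assignments and round most other hitting distances up to a reference. Rounding introduces bias. We cancel the bias with successively smaller samples that are rounded more finely.

**Theorem 5.2.** *Let $\delta=1/3$ and $2\le t\le k$. There is a $(t,\epsilon,1/3)$-scheme of size*
$$O\big((\epsilon^{-2}\log t+\epsilon^{-1}\sqrt t\log U)\log n\big).$$

PROOF. We describe one scale and omit the subscript $\ell$. Let $J\ge0$ be the least integer with $4^J\ge\sqrt{\kappa/t}$. Since $t\le\kappa$, we have $4^J\le4\sqrt{\kappa/t}$. Draw $t4^J$ independent reference assignments.

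For a further assignment $r$ and $0\le i\le J$, let $z_i(r)$ be 1 if
$$D(f_j,r)\le D(f_j,r')\le d_j$$
holds for some location $j$ and some $r'$ among the first $t4^i$ references. Otherwise let $z_i(r)=0$. Put $z_{-1}=0$ and $z_{J+1}=y$. Then $z_{-1}\le z_0\le\dots\le z_{J+1}$.

*The rounding error.* Suppose $y(r)=1$ and $z_i(r)=0$. Then for some $j$, the value $D(f_j,r)$ is at most $d_j$, and it strictly exceeds each of the first $t4^i$ reference values $D(f_j,r')$ that are at most $d_j$. For fixed $j$, these $t4^i+1$ values are independent and identically distributed, and at most one of them can have this property. A union bound over the locations gives
$$\Pr[z_i(r)\ne y(r)]\le\frac t{t4^i+1}\le4^{-i}. \tag{6}$$

*The estimator.* Draw disjoint batches $Q_0,\dots,Q_{J+1}$ of fresh independent assignments, with
$$|Q_i|=\lceil\kappa2^{-i}\rceil\quad(0\le i\le J),\qquad |Q_{J+1}|=\lceil\kappa4^{-J}\rceil.$$
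Define
$$\hat\mu=\sum_{i=0}^{J+1}\frac1{|Q_i|}\sum_{r\in Q_i}\big(z_i(r)-z_{i-1}(r)\big).$$
This is zero when $V$ is empty. Given the references, the differences are independent bits, and the expectation of $\hat\mu$ telescopes to $\mu$. Averaging the conditional variance over the references and using (6), we get
$$\mathrm E(\hat\mu-\mu)^2\le\sum_{i=0}^{J+1}\frac{\Pr[z_i\ne z_{i-1}]}{|Q_i|}\le\frac1\kappa+\sum_{i=1}^J\frac{4^{1-i}}{\kappa2^{-i}}+\frac1\kappa\le\frac6\kappa .$$

*The representation.* A location stores its exact hitting distances for the references and for $Q_{J+1}$. There are $O(\sqrt{\kappa t})$ of these.

For $r\in Q_i$ with $i\le J$, it stores a pointer into the first $t4^i$ references. The pointer identifies the smallest hitting distance among them that is at least $D(f,r)$, and is null if there is none. If $i\ge1$, it stores a second such pointer into the first $t4^{i-1}$ references. The pointers and exact distances of the queried locations determine every term of $\hat\mu$.

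Since $2^J\le\kappa$, we have $|Q_i|\le2\kappa2^{-i}$ for $i\le J$. The pointers therefore occupy
$$O\Big(\sum_{i=0}^J\kappa2^{-i}(\log t+i)\Big)=O(\kappa\log t)$$
bits. One scale takes $O(\kappa\log t+\sqrt{\kappa t}\log U)$ bits in all. Summing over the scales and applying Lemma 5.1 completes the proof. □

Theorems 3.2, 4.2 and 5.2, with Section 5.1 for $t>k$, prove Part 2 of Theorem 1.1.

**Constructing the sketches.** The same $O(\epsilon^{-2})$ rank assignments can serve all scales. A hitting distance is the distance of the first entry of rank at most $2^{-\ell}$ on the list of successive rank minima, called the MV/D list in [5]. The representation can therefore be computed from an ordinary all-distances $O(\epsilon^{-2})$-mins sketch, without another pass over the data.

## 6. DISTRIBUTED SLIDING WINDOWS

In *union counting* [10], each of $t$ parties reads its own stream of bits. At query time each party sends a message to a referee. The referee estimates how many of the last $N$ positions hold a 1 in at least one stream. The parties share random bits but do not otherwise communicate.

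**Corollary 6.1.** *Let $\epsilon\le1/200$, $\delta\le1/3$ and $N\ge k^8$. Suppose an algorithm solves union counting with relative error $\epsilon$ and failure probability $\delta$, using $s$ bits of memory per party.*

1. *If $t\ge k$, then $s=\Omega(\epsilon^{-2}\log(1/\delta)\log^2N)$.*
2. *If $\delta=1/3$ and $t\ge2$, then $s=\Omega(\epsilon^{-2}\log\tau\log N+\epsilon^{-1}\sqrt\tau\log^2N)$.*

*For $\epsilon\le1/400$, the same bounds hold for counting the distinct values in the windows of $t$ streams over $\{0,\dots,N\}$.*

PROOF. Let $n=U=\lfloor\sqrt N\rfloor$ and $I=[n]$. Then $n\ge k^4\ge2^{16}$, so both $k^2$ and $\log^2n$ are at most $\sqrt n$. Hence (1) holds.

Encode a profile $f$ as a stream of $N$ bits, numbered from the most recent. Position $(f(i)-1)n+i$ holds a 1 for each item $i$ at finite distance, and all other positions hold 0. The sketch of location $j$ is the memory of party $j$ after it reads this stream.

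Given a radius $d$, the estimator simulates each party on $N-dn$ further zeros and then simulates the referee. Unused parties read only zeros. The ones that remain in the window correspond to the pairs $(i,f_j(i))$ with $f_j(i)\le d$. On an aligned query, the number of distinct such pairs is $|V|$. Theorems 3.2 and 4.2 now give the two bounds.

For distinct values, replace each 1 by its position number in the encoding. The window always contains a 0, so it contains $|V|+1$ distinct values. Subtract 1 from the estimate, and replace a result below $1/2$ by 0. This estimates $|V|$ with relative error $2\epsilon$, and the same theorems apply. □

Part 1 matches the space bound of Gibbons and Tirthapura [10] in $\epsilon$, $\delta$ and $N$. The corollary also separates one stream from many. For $\epsilon=1/\log N$ and large $N$, the algorithm of [1] counts distinct values in one window with $O(\log^3N(\log\log N)^2)$ bits. With $\lceil\log^2N\rceil$ streams, some party needs $\Omega(\log^4N)$ bits.

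## 7. REFERENCES

[1] V. Braverman, E. Grigorescu, H. Lang, D. P. Woodruff, and S. Zhou. Nearly optimal distinct elements and heavy hitters on sliding windows. In *Proc. APPROX/RANDOM*, 2018. arXiv:1805.00212.

[2] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55:441–453, 1997.

[3] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *Proc. ACM PODS*, 2014. arXiv:1306.3284.

[4] E. Cohen, D. Delling, T. Pajor, and R. F. Werneck. Distance-based influence in networks: Computation and maximization. arXiv:1410.6976, 2014.

[5] E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. In *Proc. ACM PODC*, 2007.

[6] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[7] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6):1794–1813, 2002.

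[8] N. Du, L. Song, M. Gomez-Rodriguez, and H. Zha. Scalable influence estimation in continuous-time diffusion networks. In *Proc. NIPS*, 2013.

[9] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. System Sci.*, 31:182–209, 1985.

[10] P. B. Gibbons and S. Tirthapura. Distributed streams algorithms for sliding windows. In *Proc. ACM SPAA*, 2002. Journal version in *Theory Comput. Syst.*, 2004.

[11] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19(3):293–325, 1948.

[13] Z. Huang and K. Yi. The communication complexity of distributed ε-approximations. In *Proc. IEEE FOCS*, 2014.

[14] P. Indyk and D. P. Woodruff. Tight lower bounds for the distinct elements problem. In *Proc. IEEE FOCS*, 2003.

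[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. System Sci.*, 57(1):37–49, 1998.

[17] S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. In *Proc. ACM STOC*, 2021. arXiv:2007.08051.

[18] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *Proc. ACM STOC*, 2012.

[19] D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. In *Proc. IEEE FOCS*, 2021. arXiv:2011.07471.
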